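# Repairing the Benjamini–Hochberg Procedure for Two-Sided Gaussian Tests with Known Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

For correlated two-sided Gaussian tests, the false discovery rate of the Benjamini–Hochberg procedure (BH) can exceed its level $q$ by an unbounded factor as $q\downarrow0$ [Lei, 2026]. We study the cost of removing this excess when the correlation matrix is known but otherwise arbitrary. Our procedure runs BH at a random level $(1-o(1))q$ and then deletes some of the discoveries. It controls the FDR at level $q$ in finite samples.

Suppose that $q\downarrow0$ and that the number of hypotheses is at most polynomial in $1/q$. On the event that an observable measure of near-tangency to the BH line is bounded, the deleted fraction tends to zero in expectation, uniformly over all means and correlation matrices. This restriction can be dropped at all but a vanishing fraction of levels on the logarithmic scale. In contrast, any procedure that achieves the same retention without using the correlation matrix inflates the FDR by a factor of order at least $\sqrt{\log(1/q)}$. The main tool is a positivity principle for arbitrary Gaussian vectors, which requires no perturbation of the model.

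## 1 Introduction

Let $T\sim N(\boldsymbol\theta,\Sigma)$ in $\mathbb R^m$, where $\Sigma$ is a correlation matrix, possibly singular. We test $H_i:\theta_i=0$ using $P_i=p(|T_i|)$, where $p(x)=2\overline\Phi(x)$. At level $\alpha$, the procedure of Benjamini and Hochberg [1995] has rejection count and rejection set

$$R_\alpha=\max\{r:P_{(r)}\le\alpha r/m\},\qquad \mathcal B_\alpha=\{i:P_i\le\alpha R_\alpha/m\},$$

with $\max\emptyset=0$. The false discovery rate of a rejection set $\mathcal R$ is

$$\mathrm{FDR}(\mathcal R)=\mathbb E\left[\frac{\#\{i\in\mathcal R:\theta_i=0\}}{|\mathcal R|\vee1}\right].$$

BH was long believed to control the FDR in this model. Dobriban [2026] gave a counterexample, and Lei [2026] showed that its FDR at level $q$ can be of order $q\sqrt{\log(1/q)}$.

The known general remedies give up a diverging factor in the level. Benjamini and Yekutieli [2001] divide it by about $\log m$. The bound of Wei [2026] allows division by a multiple of $\log(1/q)$. When $\Sigma$ is known, the conditional calibration of Fithian and Lei [2022] performs much like BH in simulations, but for general $\Sigma$ its guarantee is domination of the Benjamini–Yekutieli procedure.

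We ask whether exact FDR control requires any such sacrifice. We measure the sacrifice by

$$\mathrm{Loss}=\frac{|\mathcal B_\alpha\setminus\mathcal R|}{R_\alpha\vee1},$$

and we would like both $\alpha/q\to1$ and $\mathrm{Loss}\to0$. The answer involves the observable statistic

$$\Xi_\alpha=\frac\alpha m\sum_{i\notin\mathcal B_\alpha}\frac1{P_i}=\sum_{r>R_\alpha}\frac1r\cdot\frac{\alpha r}{mP_{(r)}}. \tag{1}$$

It is bounded when the ordered p-values leave the BH line transversally, for instance when $mP_{(r)}/(\alpha r)$ grows like a power of $r/R_\alpha$. This does not exclude the failure of BH: Section 3 shows that $\Xi_\alpha$ is bounded in probability on the factor values that produce Lei's inflation.

We construct a procedure $\mathcal R\subset\mathcal B_\alpha$, with a random level $\alpha=(1-o(1))q$, whose FDR is at most $q$ for all $m$, $\boldsymbol\theta$ and known $\Sigma$. Theorem 2 shows that, for all fixed $A$ and $K$,

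$$\sup_{m\le q^{-A}}\ \sup_{\boldsymbol\theta,\Sigma}\ \mathbb E\big[\mathrm{Loss}\cdot\mathbf 1\{\Xi_\alpha\le K\}\big]\longrightarrow0\qquad(q\downarrow0). \tag{2}$$

No assumption is made on the signs, rank, spectrum or sparsity of $\Sigma$, or on the signal strengths. In the same polynomial regime, the indicator in (2) can be removed by averaging over $\log q$. Alternatively, at every level, the expected loss can be made arbitrarily small at the price of a constant factor in $\alpha$.

Knowledge of $\Sigma$ is essential. Theorem 3 shows that any procedure that ignores $\Sigma$ and satisfies (2) has worst-case FDR of order at least $q\sqrt{\log(1/q)}$.

The reason for (2) is as follows. A discovery causes FDR inflation when increasing its significance pushes other discoveries out of the rejection set. This requires negative correlation, after orienting each statistic by its sign. Theorem 1 implies that, under the restrictions in (2), such pairs are rare among discoveries near the threshold, whatever $\Sigma$ is.

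Theorem 1 should be compared with the positivity principle of Talagrand [2003]; see also Panchenko [2013]. That principle says that two samples from a Gibbs measure have asymptotically nonnegative overlap, after the Hamiltonian is perturbed to enforce the Ghirlanda–Guerra identities. Here a perturbation would change the rejection set. We instead use the drift of Föllmer [1985] and a pigeonhole choice of time, in the spirit of Eldan [2020].

Our conditioning statistic and the calibration of individual FDR contributions come from Fithian and Lei [2022]. Counting conflicting pairs and averaging over a short range of levels appear in the proof of Theorem 3.4 of Wei [2026]. That result concerns the global null, where a first-moment bound on the pairs suffices.

## 2 Upper bound for arbitrary correlation

### 2.1 Construction

Put $\psi=-\log p$ on $[0,\infty)$. Its derivative is the normal hazard, so the usual Mills bounds [Birnbaum, 1942] give

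$$x\le\psi'(x)\le x+1,\qquad x^2/2\le\psi(x)\le x^2/2+x. \tag{3}$$

For $0<\alpha<1$, write

$$L=\log(m/\alpha),\qquad u=\sqrt{2L},\qquad R=R_\alpha,\qquad \tau=\alpha R/m.$$

By (3), $p(u)\le\alpha/m$ and $\psi(u+1)\ge L+u$. Ratios with denominator $R$ are zero when $R=0$. We repeatedly use the following fact: if at least $n>0$ p-values are at most $\alpha n/m$, then BH rejects all of them.

Let $s_i=\operatorname{sign}(T_i)$ and $y_i=-\log P_i$. The vector $S_i=T-\Sigma_{\cdot i}T_i$ is independent of $T_i$. For $s\in\{-1,1\}$ and $y\ge0$, define

$$T^{i,s}(y)=S_i+s\,\psi^{-1}(y)\,\Sigma_{\cdot i},$$

so that $T=T^{i,s_i}(y_i)$. On this half-line, define the measure

$$\nu_{i,s}(dy)=\mathbf 1\{i\in\mathcal B_\alpha(T^{i,s}(y))\}\,\frac{me^{-y}}{\alpha R_\alpha(T^{i,s}(y))}\,dy.$$

It depends on the data only through $S_i$, and

$$\nu_{i,s}(dy)\le\min(1,e^{L-y})\,dy. \tag{4}$$

The *cost* of discovery $i$ is the mass lying beyond the observed value,

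$$C_i=\nu_{i,s_i}([y_i,\infty)).$$

The BH set is piecewise constant along the half-line, so $C_i$ is an explicit finite sum.

Given $c\ge1$ and $0<\gamma\le1$, the procedure $\mathrm{Trim}(\alpha,c,\gamma)$ forms

$$\mathcal A=\{i\in\mathcal B_\alpha:C_i\le c\}.$$

It rejects $\mathcal A$ if $|\mathcal A|\ge\gamma R$, and rejects nothing otherwise. When $\Sigma=I$, every discovery has $C_i=P_i/\tau\le1$, and the procedure is BH at level $\alpha$.

### 2.2 A positivity principle

This subsection concerns an arbitrary ordered Gaussian vector and does not involve testing.

**Theorem 1.** *Let $(X_1,\dots,X_n)$ be Gaussian with unit variances and arbitrary means and correlations. For $\beta>0$, put*

$$w_j=e^{\beta X_j},\qquad \Lambda_j=1+\sum_{l\le j}w_l.$$

*Fix $B\ge1$ and $0<\eta\le1$. Call $j$ active if $w_j\ge1/B$ and $\Lambda_j\le B$. If $M\ge2$ is an integer with $M^{M+1}\le\beta^2$, then*

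$$\mathbb P\{\text{there are active }j,l\text{ with }\operatorname{Corr}(X_j,X_l)\le-\eta\}\le\frac{200B^5}{\eta^3\sqrt M}.$$

*In particular, this probability tends to zero as $\beta\to\infty$, uniformly in $n$, the means and the correlations.*

*Proof.* We may assume $\sqrt M\ge B$, since otherwise the bound exceeds one. Write $X_j=\mu_j+a_j\cdot W_1$, where the $a_j$ are unit vectors and $W$ is a standard Brownian motion in $\mathbb R^n$ with filtration $(\mathcal F_t)$. Put

$$G_j(z)=\beta(\mu_j+a_j\cdot z),\qquad \Psi_j(z)=\max_{l\le j}G_l(z).$$

*Step 1: a random index and its drift.* Given $W$, draw $J\in\{1,\dots,n,\infty\}$ with probabilities

$$\pi_j=\frac1{\Lambda_{j-1}}-\frac1{\Lambda_j}=\frac{w_j}{\Lambda_{j-1}\Lambda_j},\qquad \pi_\infty=\frac1{\Lambda_n}.$$

Regard these as functions of $W_1$, and let $\bar a_j=\Lambda_j^{-1}\sum_{l\le j}w_la_l$. Then

$$\nabla\log\pi_j=\beta(a_j-\bar a_{j-1}-\bar a_j),\qquad \nabla\log\pi_\infty=-\beta\bar a_n. \tag{5}$$

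Let $\mathcal G_t=\mathcal F_t\vee\sigma(J)$, and define

$$V_t=\beta^{-1}\,\mathbb E[\nabla\log\pi_J(W_1)\mid\mathcal G_t].$$

This is a martingale with $\|V_t\|\le3$. If $Q_t$ is the heat semigroup, Bayes' formula gives $\beta V_t=\nabla\log(Q_{1-t}\pi_J)(W_t)$. Conditional on $J=j$, the law of $W$ has density proportional to $\pi_j(W_1)$ with respect to Wiener measure. Girsanov's theorem therefore shows that

$$\widetilde W_t=W_t-\beta\int_0^tV_r\,dr \tag{6}$$

is a $(\mathcal G_t)$-Brownian motion.

Consider the increments of $V$ between consecutive times $1-M^k/\beta^2$, $1\le k\le M+1$. These $M$ increments are orthogonal, and their second moments sum to at most $9$. Hence there is a deterministic $N\ge M$ such that

$$t_0=1-\frac{MN}{\beta^2},\qquad t_1=1-\frac N{\beta^2},\qquad \mathbb E\|V_{t_1}-V_{t_0}\|^2\le\frac9M. \tag{7}$$

Set $D=N\sqrt M$, which exceeds $2\log B$. Define the $\mathcal F_{t_1}$-measurable set

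$$\mathcal N=\{l:G_l(W_{t_1})\ge-D,\ \Psi_l(W_{t_1})\le D\}.$$

*Step 2: active indices belong to $\mathcal N$.* Let $l_1$ be the first index with $G_{l_1}(W_{t_1})>D$, if there is one. Given $\mathcal F_{t_1}$, the remaining increment of $G_{l_1}$ is $N(0,N)$. Thus $w_{l_1}>e^{D/2}>B$ except with probability $4N/D^2\le4/M$. Outside this exceptional event, every active $j$ precedes $l_1$, and so $\Psi_j(W_{t_1})\le D$.

Next suppose that an active $j$ has $G_j(W_{t_1})<-D$. Then $\beta a_j\cdot(W_1-W_{t_1})\ge D/2$ and $\pi_j\ge B^{-3}$. With $a_\infty=0$, (6) gives

$$\mathbb E|\beta a_J\cdot(W_1-W_{t_1})|\le\sqrt N+3N\le4N.$$

By Markov's inequality, such a $j$ exists with probability at most $8B^3/\sqrt M$. Consequently,

$$\mathbb P\{\text{some active index is outside }\mathcal N\}\le\frac{12B^3}{\sqrt M}. \tag{8}$$

*Step 3: the drift is almost nonnegative against all of $\mathcal N$.* We claim that

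$$\mathbb E\Big[\max_{l\in\mathcal N}(-a_l\cdot V_{t_1})_+\Big]\le\frac{17}{\sqrt M}, \tag{9}$$

where an empty maximum is zero. Let $\bar V$ be the average of $V_r$ over $[t_0,t_1]$, and put

$$W'=W_{t_1}-\beta(t_1-t_0)\bar V=W_{t_0}+\widetilde W_{t_1}-\widetilde W_{t_0}.$$

Given $\mathcal F_{t_0}$, the vectors $W'$ and $W_{t_1}$ have the same Gaussian law. Each $\Psi_j$ is $\beta$-Lipschitz, so the Poincaré inequality bounds its variance under this law by $MN$.

The conditional means of the $\Psi_j$ are nondecreasing in $j$. Let $j_*$ be the last index whose conditional mean is at most $2D$, or zero if there is none. Use the conventions $\Psi_0=-\infty$ and $\Psi_{n+1}=\infty$. By Chebyshev's inequality, with probability at least $1-2/M$,

$$\Psi_{j_*+1}(W_{t_1})>D\qquad\text{and}\qquad\Psi_{j_*}(W')\le3D.$$

On this event, each $l\in\mathcal N$ satisfies $l\le j_*$. Therefore

$$-(M-1)N\,a_l\cdot\bar V=G_l(W')-G_l(W_{t_1})\le4D,$$

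which gives $-a_l\cdot\bar V\le8/\sqrt M$. By (7) and the martingale property, $\mathbb E\|\bar V-V_{t_1}\|\le3/\sqrt M$. The exceptional event contributes at most $6/M$. This proves (9).

*Step 4: a comparison identity.* Let $\mathcal C$ be the intersection of the closed unit ball with

$$\Big\{-\sum_{l\in\mathcal N}c_la_l:\ c_l\ge0,\ \sum_lc_l\le4/\eta\Big\}.$$

This set is compact and contains zero. As a function of $\mathcal N$, choose $e_j\in\mathcal C$ to maximize $e\cdot a_j$. Put $\sigma_j=e_j\cdot a_j\in[0,1]$ and $e_\infty=0$. Since $e_J$ is $\mathcal G_{t_1}$-measurable, (9) yields

$$\mathbb E[e_J\cdot V_1]=\mathbb E[e_J\cdot V_{t_1}]\le\frac{68}{\eta\sqrt M}. \tag{10}$$

Let $\bar\sigma_j=\Lambda_j^{-1}\sum_{l\le j}w_l\sigma_l$. In the identity $\sum_{j\le n}\pi_j=1-1/\Lambda_n$, replace each $w_j$ by $w_je^{x\sigma_j}$ and differentiate at $x=0$. The result is

$$\sum_{j\le n}\pi_j(\sigma_j-\bar\sigma_{j-1}-\bar\sigma_j)=\frac{\bar\sigma_n}{\Lambda_n}\ge0.$$

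Combining this with (5), and using $\sigma_l\ge e_j\cdot a_l$ for all $j,l$, gives

$$\begin{aligned}\mathbb E[e_J\cdot V_1\mid W]&\ge\sum_{j\le n}\pi_j\big\{(\bar\sigma_{j-1}-e_j\cdot\bar a_{j-1})+(\bar\sigma_j-e_j\cdot\bar a_j)\big\}\\&\ge\sum_{l<j\le n}\frac{\pi_jw_l}{\Lambda_j}\,(\sigma_l-e_j\cdot a_l).\end{aligned} \tag{11}$$

Every term in the last sum is nonnegative.

*Step 5: a negative pair makes one term large.* Suppose that $l<j$ are active, $j\in\mathcal N$, and $a_j\cdot a_l\le-\eta$. Consider $e_j-\eta a_j/2$. Because $e_j\cdot a_j\ge0$, its norm is at most $1+\eta^2/8$. Its coefficients sum to at most $(4/\eta)(1+\eta^2/8)$. Dividing it by $1+\eta^2/8$ thus gives a point of $\mathcal C$, and

$$(1+\eta^2/8)\,\sigma_l\ge e_j\cdot a_l+\eta^2/2.$$

Hence $\sigma_l-e_j\cdot a_l\ge3\eta^2/8$. Also $\pi_jw_l/\Lambda_j\ge B^{-5}$. By (10) and (11), such a pair exists with probability at most $182B^5/(\eta^3\sqrt M)$. Adding (8) completes the proof. □

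### 2.3 Proof of the upper bound

Let

$$f_{i,s}(y)=\exp\{s\theta_i\psi^{-1}(y)-\theta_i^2/2\}.$$

The pair $(s_i,y_i)$ has density $\frac12e^{-y}f_{i,s}(y)$ and is independent of $S_i$. Thus, for measurable $g\ge0$,

$$\mathbb E\left[\frac{g(T)\mathbf 1\{i\in\mathcal B_\alpha\}}R\right]=\frac{\alpha}{2m}\sum_{s=\pm1}\mathbb E\int g(T^{i,s}(y))\,f_{i,s}(y)\,\nu_{i,s}(dy). \tag{12}$$

**Lemma 1.** *For all $m$, $\boldsymbol\theta$ and $\Sigma$, the FDR of $\mathrm{Trim}(\alpha,c,\gamma)$ is at most $\alpha c/\gamma$. This remains true if every rejection with $s_i\theta_i\le0$ is counted as false.*

*Proof.* If $s\theta_i\le0$, then $f_{i,s}\le1$. The set $\{y:\nu_{i,s}([y,\infty))\le c\}$ has $\nu_{i,s}$-mass at most $c$. A nonempty rejection set has size at least $\gamma R$. By (12), each hypothesis contributes at most $\alpha c/(m\gamma)$. □

For $0<\rho\le1/2$, call $i$ *strong* if $s_i\theta_i\ge\rho u$. The next lemma shows that a typical strong discovery has little cost far beyond its observed value.

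**Lemma 2.** *If $u\ge2$, $b\ge0$ and $c\ge e^{-u}$, then*

$$\mathbb E\left[\frac{\#\{i\in\mathcal B_\alpha:\ i\text{ strong},\ \nu_{i,s_i}([y_i+b,\infty))>c\}}R\right]\le\frac{2e^{-\rho b/2}}{\rho c}. \tag{13}$$

*If $m\le\alpha^{-A}$ and $\rho=1/(4A+4)$, then*

$$\mathbb E\left[\frac{\#\{i\in\mathcal B_\alpha:\ i\text{ not strong}\}}R\right]\le\frac{2\sqrt\alpha}\rho. \tag{14}$$

*Proof.* Fix $i$, $S_i$ and a sign with $s\theta_i\ge\rho u$, and omit subscripts. We may assume that $\nu$ has total mass greater than $c$. Let $y_*$ be the supremum of those $y$ with $\nu([y,\infty))>c$. Then $\nu([y_*,\infty))=c$, and (4) gives $y_*\le L+u\le\psi(u+1)$.

The function $f$ is increasing, and on $[0,y_*]$ we have $(\log f)'\ge\rho u/(u+2)\ge\rho/2$. Since $\nu$ has density at most one,

$$\int_{y\le y_*-b}f\,d\nu\le\frac2\rho e^{-\rho b/2}f(y_*)\le\frac{2e^{-\rho b/2}}{\rho c}\int f\,d\nu.$$

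Apply (12) to both sides and use $\sum_i\mathbf 1\{i\in\mathcal B_\alpha\}/R\le1$. This proves (13).

If $s\theta_i<\rho u$, then (3) gives $f(y)\le e^{\rho u\psi^{-1}(y)}\le e^{\rho(L+y)}$. By (4) and (12), the left side of (14) is at most

$$\alpha e^{2\rho L}\left(\frac1\rho+\frac1{1-\rho}\right).$$

Finally, $e^{2\rho L}\le\alpha^{-1/2}$. □

We now transfer Theorem 1 to BH. For $K\ge1$, let

$$\mathcal E_K=\{R\ge1,\ \Xi_\alpha\le K,\ \tau\le e^{-L/K}\}.$$

On this event, (3) implies that for all sufficiently large $u$,

$$p^{-1}(\tau)\ge\frac u{2\sqrt K}. \tag{15}$$

**Lemma 3.** *Fix $K,B\ge1$ and $0<\eta\le1$. Let $Z_{B,\eta}$ count the ordered pairs $(i,l)$ with*

$$P_i,P_l\in[e^{-B}\tau,\tau]\qquad\text{and}\qquad s_is_l\Sigma_{il}\le-\eta.$$

*Then $\mathbb E[\mathbf 1_{\mathcal E_K}Z_{B,\eta}/R^2]\to0$ as $m/\alpha\to\infty$, uniformly in $\boldsymbol\theta$ and $\Sigma$.*

*Proof.* Draw independent uniform variables $U_1,\dots,U_m$, independently of $T$. Put

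$$t_j=\min\{1,\alpha/(mU_j)\},\qquad x_j=p^{-1}(t_j)\le u.$$

Order the $2m$ variables $\pm T_j-x_j$ by increasing $U_j$. Conditional on the $U_j$, they form a Gaussian vector with unit variances. We apply Theorem 1 to it with $\beta=2(u+1)$. By (3), if $P_j\ge t_j$, then both weights attached to $j$ are at most

$$e^{-\beta(x_j-|T_j|)}\le(t_j/P_j)^2. \tag{16}$$

Now condition instead on $T\in\mathcal E_K$, and take a pair $(i,l)$ counted by $Z_{B,\eta}$. Then $i\ne l$ and $R\ge2$. For $j\notin\mathcal B_\alpha$, put $\xi_j=\alpha/(mP_j)$. These numbers are smaller than $1/R\le1/2$ and sum to at most $K$. Let $F_{il}$ be the event that

- $U_i,U_l\in[1/R,2/R]$;
- $U_j>2/R$ for every other $j\in\mathcal B_\alpha$;
- $U_j>\xi_j$ for every $j\notin\mathcal B_\alpha$.

These events are disjoint for distinct unordered pairs. With $0^0=1$,

$$\mathbb P(F_{il}\mid T)=R^{-2}(1-2/R)^{R-2}\prod_{j\notin\mathcal B_\alpha}(1-\xi_j)\ge R^{-2}e^{-2-2K}.$$

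On $F_{il}$ we have $t_i,t_l\in[\tau/2,\tau]$. By (3) and (15), the weights of $s_iT_i-x_i$ and $s_lT_l-x_l$ lie in $[e^{-B_1},e^{B_1}]$, where $B_1=8\sqrt K(B+1)$. The two oppositely signed variables have smaller weights. All other BH discoveries come later in the ordering.

For $j\notin\mathcal B_\alpha$, (16) applies, and

$$\mathbb E[(t_j/P_j)^2\mid T,F_{il}]=\mathbb E[(\xi_j/U_j)^2\mid T,\ U_j>\xi_j]=\xi_j.$$

Thus the total weight attached to these indices is at most $4K$ with conditional probability at least $1/2$. When this happens, $s_iT_i-x_i$ and $s_lT_l-x_l$ are both active for the constant $B'=1+4K+4e^{B_1}$. Their correlation is at most $-\eta$.

Summing over unordered pairs, the event in Theorem 1 with constant $B'$ has probability at least

$$\tfrac14e^{-2-2K}\,\mathbb E[\mathbf 1_{\mathcal E_K}Z_{B,\eta}/R^2].$$

That probability tends to zero uniformly because $\beta\to\infty$. □

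The next lemma is deterministic. Its second part explains why we randomize the level.

**Lemma 4.** *For every vector of positive p-values,*

$$\int_0^1\Xi_\alpha\,\frac{d\alpha}\alpha\le1+\log m. \tag{17}$$

*Moreover, let $\alpha_0\le1/2$ and $\delta,\eta\in(0,1)$. The set of $\alpha\in[\alpha_0,2\alpha_0]$ satisfying*

$$\Xi_\alpha\le K\qquad\text{and}\qquad R_{\alpha e^{-\eta}}<(1-\delta)R_\alpha \tag{18}$$

*has measure at most $2\eta(1+2K/\delta)$ under $d\alpha/\alpha$.*

*Proof.* Rank $r$ contributes to (1) only when $\alpha<mP_{(r)}/r$. Its contribution to the integral is therefore at most $1/r$, which proves (17).

Suppose that $\alpha_1<\dots<\alpha_n$ in $[\alpha_0,2\alpha_0]$ satisfy (18), and that their logarithms are at least $\eta$ apart. For $j\ge2$, there are more than $\delta R_{\alpha_j}$ ranks in $(R_{\alpha_{j-1}},R_{\alpha_j}]$. Each has p-value at most $2\alpha_1R_{\alpha_j}/m$. Together they contribute at least $\delta/2$ to $\Xi_{\alpha_1}$. Hence $n\le1+2K/\delta$. Taking a maximal separated collection gives the claim. □

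**Lemma 5.** *Fix $0<\epsilon,\rho\le1/2$ and $K\ge1$. Let $\alpha_0\le1/2$, and let $\log\alpha$ be uniform on $[\log\alpha_0,\log\alpha_0+\epsilon]$, independently of $T$. As $m/\alpha_0\to\infty$, uniformly in $\boldsymbol\theta$ and $\Sigma$,*

$$\mathbb E\left[\mathbf 1_{\mathcal E_K}\frac{\#\{i\in\mathcal B_\alpha:\ i\text{ strong},\ C_i>1+\epsilon\}}R\right]\longrightarrow0.$$

*Proof.* Fix $0<\delta\le\epsilon/8$. Choose $b\ge1$ so that the bound in (13), with $c=\epsilon/2$, is at most $\delta$. By Lemma 4, choose $0<\eta\le\delta$ so that (18) has probability at most $\delta$. At a total cost of $2\delta$, it remains to count discoveries with

$$\nu_{i,s_i}([y_i,y_i+b])>1+\epsilon/2 \tag{19}$$

on the event $\mathcal E_K\cap\{R_-\ge(1-\delta)R\}$, where $R_-=R_{\alpha e^{-\eta}}$. If $R_i^*$ is the smallest BH count along $T^{i,s_i}(y)$ for $y_i\le y\le y_i+b$, then

$$\nu_{i,s_i}([y_i,y_i+b])\le\frac{P_i}\tau\cdot\frac R{R_i^*}. \tag{20}$$

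Set

$$\Gamma=3b\sqrt K,\qquad B=\Gamma+1+\log(1/\delta),\qquad\eta'=\frac\eta{2\Gamma},$$

and take $u$ large. A point on the segment has the form $T+ds_i\Sigma_{\cdot i}$. By (3) and (15), $0\le d\le2b\sqrt K/u$, so $(u+2)d\le\Gamma$. Denote its p-values by $P_l'$.

For $t\in[e^{-B}\tau,\tau]$ we have $d\le p^{-1}(t)\le u+1$. Therefore (3) gives

$$P_l\le t\quad\Longrightarrow\quad P_l'\le\begin{cases}te^{\Gamma}&\text{always},\\ te^{\eta/2}&\text{if }s_is_l\Sigma_{il}>-\eta'.\end{cases} \tag{21}$$

Call a discovery *deep* if its p-value is below $e^{-B}\tau$, and *marginal* otherwise. By (21), every deep $l$ has $P_l'\le\delta\tau/e$.

First consider deep $i$. If there are fewer than $\delta R$ deep discoveries, their total contribution is at most $\delta$. Otherwise they alone force $R_i^*\ge\delta R$. Then (20) is at most $e^{-B}/\delta\le1$, so (19) fails.

Next consider a marginal $i$ for which at most $\eta R/8$ marginal indices $l$ satisfy $s_is_l\Sigma_{il}\le-\eta'$. Remove these indices from $\mathcal B_{\alpha e^{-\eta}}$. At least

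$$(1-\eta/4)R_-\ge e^{-\eta/2}R_-$$

indices remain, and each satisfies

$$P_l'\le e^{-\eta/2}\alpha R_-/m.$$

For marginal $l$, this follows from (21) with $t=e^{-\eta}\alpha R_-/m$. For deep $l$, it follows from $P_l'\le\delta\tau/e$. Thus $R_i^*\ge e^{-\eta/2}R_-$, and (20) is at most $e^{\eta/2}/(1-\delta)\le1+\epsilon/2$. Again (19) fails.

The remaining marginal discoveries form a fraction at most $8Z_{B,\eta'}/(\eta R^2)$ of all discoveries. Its expectation on $\mathcal E_K$ tends to zero by Lemma 3. The upper limit in the lemma is therefore at most $3\delta$. Let $\delta\downarrow0$. □

**Theorem 2.** *Assume that $\Sigma$ is known. Fix $A>0$ and $0<\epsilon\le1/2$. For $0<q<1$, draw $\log\alpha$ uniformly from $[\log q-4\epsilon,\log q-3\epsilon]$, independently of $T$, and apply $\mathrm{Trim}(\alpha,1+\epsilon,1-\epsilon)$.*

*(i) The FDR is at most $q$ for all $m$, $\boldsymbol\theta$ and $\Sigma$.*

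*(ii) For every fixed $K$,*

$$\lim_{q\downarrow0}\ \sup_{m\le q^{-A},\,\boldsymbol\theta,\,\Sigma}\mathbb E\big[\mathrm{Loss}\cdot\mathbf 1\{\Xi_\alpha\le K\}\big]=0.$$

*(iii) With no restriction on $\Xi_\alpha$,*

$$\lim_{q_0\downarrow0}\ \sup_{m\le q_0^{-A},\,\boldsymbol\theta,\,\Sigma}\ \frac1{\log(1/q_0)}\int_{q_0^2}^{q_0}\mathbb E[\mathrm{Loss}]\,\frac{dq}q=0.$$

*(iv) For $c\ge4$, apply instead the deterministic procedure $\mathrm{Trim}(\alpha,c,1/2)$ with $\alpha=q/(2c)$. Its FDR is at most $q$. For every $q$, every $m\le q^{-A}$, and all $\boldsymbol\theta$ and $\Sigma$,*

$$\mathbb E[\mathrm{Loss}]\le\frac{20(A+1)}{\sqrt c}.$$

*Proof.* The FDR statements follow from Lemma 1, conditional on $\alpha$, because $(1+\epsilon)/(1-\epsilon)\le e^{3\epsilon}$.

For $\gamma<1$, the definition of the procedure gives

$$\mathrm{Loss}\le\frac1{1-\gamma}\cdot\frac{|\mathcal B_\alpha\setminus\mathcal A|}R. \tag{22}$$

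Take $\rho=1/(4A+4)$. In (ii), we may assume $K\ge A+1$. Since $m\le\alpha^{-A}$, we have $\tau\le\alpha\le e^{-L/K}$. Thus $\mathcal E_K=\{R\ge1,\Xi_\alpha\le K\}$. Lemma 5 bounds the strong discoveries in (22), and (14) bounds the others. This proves (ii).

In (iii), regard $\log q$ as uniform on $[2\log q_0,\log q_0]$. Then $\log\alpha$ has density at most $1/\log(1/q_0)$. For $q_0\le1/e$, (17) gives $\mathbb P(\Xi_\alpha>K)\le(A+1)/K$. Apply (ii) and then let $K\to\infty$.

In (iv), $u\ge2$ because $\alpha\le1/8$. By (22), (14), and (13) with $b=0$,

$$\mathbb E[\mathrm{Loss}]\le\frac4\rho\left(\frac1c+\sqrt\alpha\right)\le\frac{20(A+1)}{\sqrt c}.\qquad\square$$

Parts (ii) and (iii) hold for each fixed $\epsilon$. A diagonal argument therefore lets $\epsilon=\epsilon(q)$ tend to zero slowly, which gives (2) with $\alpha/q\to1$.

**Remark 1 (Fixed levels).** Lemma 5 only requires $m/\alpha_0\to\infty$. Suppose that $q$ is fixed, $m\to\infty$, and every nonzero mean has magnitude at least $a\sqrt{\log m}$ for a fixed $0<a<1$. On the event $\{1\le R\le m^{1-a},\ \Xi_\alpha\le K\}$, the set $\mathcal A$ then misses only $o_{\mathbb P}(R)$ of the correctly signed true discoveries. False discoveries need no longer form a vanishing fraction, so $\gamma$ must leave room for their deletion. We do not claim zero cost at a fixed level.

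## 3 Lower bound for procedures that ignore the correlation matrix

We use the common-factor construction of Lei [2026], with two additions. Null labels are assigned at random, so that a procedure cannot recognize them. We also shift the mean of the factor, which makes each of its rare values typical under another Gaussian model.

**Theorem 3.** *There is a universal $c_0>0$ such that the following holds for all sufficiently small $\alpha_0$. Let $m=\lceil\alpha_0^{-3}\rceil$, and let $\alpha\in[\alpha_0,2\alpha_0]$ be fixed or drawn independently of the data. Let $\mathcal R$ be a possibly randomized procedure that does not depend on $\Sigma$. If*

$$\mathbb P\{\Xi_\alpha\le300,\ |\mathcal R|<R_\alpha/2\}\le1/4\qquad\text{for all }\boldsymbol\theta,\Sigma, \tag{23}$$

*then*

$$\sup_{\boldsymbol\theta,\Sigma}\mathrm{FDR}(\mathcal R)\ge c_0\,\alpha_0\sqrt{\log(1/\alpha_0)}.$$

*Proof.* Let $u_0=p^{-1}(\alpha_0/2)$, so that $u_0\sim\sqrt{2\log(1/\alpha_0)}$. Assign each coordinate a null or non-null label by a fair coin. Set

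$$T_i=\tfrac12Z+\tfrac{\sqrt3}2\varepsilon_i\quad\text{for nulls},\qquad T_i=\tfrac32\zeta_i-Z\quad\text{for non-nulls}.$$

Here $Z$ and the $\varepsilon_i$ are standard normal, and each $\zeta_i$ is standard normal conditioned to exceed $u_0$. All these variables and the labels are independent. Given the labels and the $\zeta_i$, this is a Gaussian model with unit variances. It suffices to bound the FDR averaged over these models.

Condition on $Z=z\in I=[0.6u_0,0.9u_0]$. All estimates below are uniform over $I$. Note that

$$\alpha_0e^{z^2/2}\le2e^{-0.09u_0^2}. \tag{24}$$

Write $x=2z+d$ and $v=2z+2d/3$, and let $\phi$ be the standard normal density. The $T_i$ are conditionally iid, with null and non-null subdensities

$$g_0(x)=\frac{\phi(x)}{\sqrt3}e^{z^2/2-d^2/6},\qquad g_1(x)=\frac{4\phi(v)}{3\alpha_0}\mathbf 1\{v\ge u_0\}.$$

On the support of $g_1$ we have $d\ge-3z/2$, and

$$\frac{g_0(x)}{g_1(x)}=\frac{\sqrt3}4\alpha_0e^{z^2/2}\exp\left\{-\frac{2d}9(3z+2d)\right\}.$$

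Together with (24), this gives a universal $c_1>0$ such that

$$\mathbb P(i\text{ is null}\mid T,Z=z)\ge c_1\alpha_0e^{z^2/2}\qquad\text{whenever }T_i\le2z+3/z. \tag{25}$$

Put $r=mp(2z)/\alpha_0$. Then $r\ge\alpha_0^{-0.76+o(1)}\to\infty$. For fixed $k\ge0$, the Mills bounds give $p(2z+k/z)/p(2z)\to e^{-2k}$. The number of statistics above $2z+k/z$ is therefore binomial with mean $(e^{-4k/3}+o(1))r$, the null contribution being $o(r)$ by (24).

Since $e^{-2}<1/4<e^{-4/3}$ and $e^{-4}<1/16$, Chebyshev's inequality shows that the following hold with conditional probability tending to one:

- $R_{\alpha_0}\ge r/4$;
- every $i$ with $|T_i|\ge2z+1/z$ belongs to $\mathcal B_{\alpha_0}$;
- at most $r/16$ statistics exceed $2z+3/z$.

On these events,

$$\Xi_\alpha\le\frac{2\alpha_0}m\sum_i\frac{\mathbf 1\{|T_i|\le2z+1/z\}}{P_i}.$$

The nulls contribute at most $2\alpha_0e^{z^2/2}\psi(2z+1/z)=o(1)$ to the conditional mean of the right side. For the non-nulls, note that

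$$\frac{x^2-v^2}2=\frac d6\left(4z+\frac{5d}3\right).$$

This is at most $dz/4$ for $-3z/2\le d\le0$, and at most one for $0\le d\le1/z$. Since $\psi'(x)\le3z$ on this range, their contribution is at most

$$\frac43\int_{z/2}^{2z+1/z}\psi'(x)e^{(x^2-v^2)/2}\,dx\le4(4+e)<27.$$

Let $F$ be the event that the three listed statements hold and $\Xi_\alpha\le300$. By Markov's inequality, $\mathbb P(F\mid Z=z)\ge0.9$ for small $\alpha_0$.

Define

$$\chi(z)=\mathbb P\{F,\ |\mathcal R|\ge R_\alpha/2\mid Z=z\}.$$

On the event in this definition, at least half of the rejected statistics are at most $2z+3/z$. The procedure sees the labels only through $T$. Hence (25) gives

$$\mathbb E[\mathrm{FDP}\mid Z=z]\ge\tfrac12c_1\alpha_0e^{z^2/2}\chi(z), \tag{26}$$

where FDP is the false discovery proportion of $\mathcal R$.

It remains to bound $\chi$ from below. Suppose $[z_0-1,z_0+1]\subset I$, and replace the law of $Z$ by $N(z_0,1)$. Given the labels and the $\zeta_i$, this only changes the mean vector of $T$. Thus (23) applies, while the law of $T$ given $Z$ is unchanged. It follows that

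$$\int_{z_0-1}^{z_0+1}\chi(z)\phi(z-z_0)\,dz\ge0.68\cdot0.9-0.25>0.36.$$

Since $\phi\le0.4$, the integral of $\chi$ over this interval is at least $0.9$. For large $u_0$, the interval $I$ contains at least $u_0/10$ disjoint intervals of length two. Integrating (26) against $\phi(z)$ over $I$ gives an average FDR of at least a universal multiple of $\alpha_0u_0$. □

For small $q$, the procedure of Theorem 2 satisfies (23) with $\alpha_0=qe^{-4\epsilon}$, by part (ii) with $A=4$. Its FDR is nevertheless at most $q$. The two theorems thus separate known from unknown correlation under the same power requirement.

## 4 Discussion

In the regime of Theorem 2(ii), the unbounded FDR inflation of BH can be removed by deleting a vanishing fraction of its discoveries. The correlation matrix identifies which discoveries to delete, and by Theorem 3 no rule based on the statistics alone can do the same. The FDR guarantee holds in finite samples and also covers sign errors.

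The power guarantee has several limits. The rate in Theorem 1 is only of order $(\log\log\beta/\log\beta)^{1/2}$, so our bounds are not numerically informative at conventional levels. The procedure in Theorem 2(ii) uses one uniform random variable to choose its level. The restriction $m\le q^{-A}$ ensures that almost all discoveries have means comparable to the rejection threshold, and we have not treated discoveries driven by much weaker signals.

Finally, we have not removed the restriction on $\Xi_\alpha$ at a prescribed level without paying a constant factor. The remaining case is that of p-values that stay near the BH line over many scales of rank. Covering it by the present method would require a version of Theorem 1 in which the cumulative weight $\Lambda_j$ may be large.
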